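\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\vx}{{\bm x}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vr}{{\bm r}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\Poly}{\operatorname{Poly}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Fourier phase retrieval of typical signals]{Fourier phase retrieval of typical signals is equivalent to a worst-case lattice problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

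\begin{abstract}
Almost every signal $\vx\in\C^N$ is determined by its Fourier magnitude and its first entry. Huang and Xu proved that reconstruction is NP-hard, but their hard signals form a null set. We study signals with independent Gaussian entries, with the data given to $b$ bits. Recovery becomes possible at $b=N^{1+o(1)}$, and we give a polynomial-time algorithm for $b=(1/2+o(1))N^2$. It converges linearly for almost every signal. Our main result is that the range between these two precisions is governed exactly by lattice problems. For $0\le a<1$, and up to arbitrarily small changes in the exponents, polynomial-time recovery from $N^{1+a}$ bits is possible if and only if short vectors in arbitrary $d$-dimensional integer lattices can be detected in polynomial time with gap $2^{d^a}$. Under a standard assumption of lattice cryptography, no efficient algorithm therefore achieves even a constant correlation with the signal from $N^{2-\epsilon}$ bits. This remains true if it knows the first $N^{o(1)}$ entries to that precision, and the Fourier magnitude to any polynomial number of bits.
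\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $\vx=(x(0),\ldots,x(N-1))^\top\in\C^N$ with $N\ge2$. In Fourier phase retrieval one observes
\[
R(\omega):=\Big|\sum_{m=0}^{N-1}x(m)e^{-i\omega m}\Big|^2,\qquad \omega\in[0,2\pi),
\]
or, equivalently, the autocorrelation $\vr$ with entries
\[
r(m):=\sum_{l=0}^{N-1-m}\overline{x(l)}\,x(l+m),\qquad m=0,\ldots,N-1.
\]
Generically, $2^{N-1}$ signals have the same autocorrelation, up to a global phase. For almost every $\vx$, the single value $x(0)$ identifies the right one \cite{BP15,BP18}.

Huang and Xu \cite{HX} asked why this uniqueness theorem had no algorithmic counterpart. They proved that $\mathcal P=\mathcal{NP}$ if there is a \emph{linear algorithm}, that is, one which recovers every $\vx$ from $R$ and $x(0)$ to accuracy $\epsilon$ in $\Poly(N)\log(1/\epsilon)$ polynomial-time steps. However, the $Z$-transforms of their hard signals have all their zeros on the negative real axis. Such signals form a null set, which the uniqueness theorem is free to discard. This leaves the following question:

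\emph{Is Fourier phase retrieval hard for the typical signals, those to which the uniqueness theorem applies?}

Since one number has to separate exponentially many candidates, the answer depends on the precision of the data. We determine how.

\subsection{Related work}
We refer to \cite{BBE} for uniqueness results and algorithms. Efficient recovery is known when a large first entry makes the signal minimum phase \cite{HES}, which does not happen for typical signals. Worst-case hardness results for other phaseless problems appear in \cite{FMNW,PS}. Like \cite{HX}, they use specially built instances.

Lagarias and Odlyzko \cite{LO} and Frieze \cite{Frieze} showed that the LLL algorithm \cite{LLL} solves random subset sum problems with $N$ weights of about $N^2/2$ bits. Their method has been applied to phase retrieval with random measurement vectors \cite{AHSS,SZB}, and Elser \cite{Elser} used lattice reduction to retrieve symmetric binary sequences. Our algorithm is of the same type.

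For hardness we rely on the reductions from worst-case lattice problems to learning with errors (LWE) \cite{Regev,Peikert,MP12}. We also borrow the cryptographic idea of replacing a random instance by an indistinguishable one that loses information \cite{GKPV,MP13}, and the link between digits of subset sums and LWE \cite{LPS}. Lattice problems have been used to prove average-case hardness of learning periodic neurons \cite{SZB} and of number partitioning \cite{VV}. In those problems the input contains independent random coefficients, in which a lattice instance can be placed. Here the measurements are deterministic, and the only randomness is in the unknown signal. We know of no earlier worst-case to average-case reduction for Fourier phase retrieval.

\subsection{Our contributions}
A \emph{Gaussian signal} has independent standard complex Gaussian entries. A number is \emph{given to $b$ bits} if its real and imaginary parts are rounded down to multiples of $2^{-\lceil b\rceil}$. Our positive results also tolerate adversarial errors of this size. For $\vv\ne0$ put
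\[
\corr(\vv,\vx):=\frac{|\langle\vv,\vx\rangle|}{\norm\vv\norm\vx}.
\]
An estimator $\vv$ \emph{weakly recovers} the Gaussian signal if $\liminf_{N\to\infty}\E\corr(\vv,\vx)>0$. Throughout, $k_0=k_0(N)\ge1$ is any polynomial-time computable integer sequence with $k_0=N^{o(1)}$. It counts the known entries, and $k_0=1$ is the problem of \cite{HX}.

Our first result shows that the obstruction of \cite{HX} disappears outside a null set.

\begin{theorem}\label{th:alg}
There are a constant $C$ and a deterministic algorithm with the following property. Let $m\ge1$. For all $\vx\in\C^N$ outside a set of Gaussian measure at most $2^{-m}$, the algorithm computes $\vx_m$ with $\norm{\vx_m-\vx}\le2^{-m}$ in $\Poly(N,m)$ bit operations, from $\vr$ and $x(0)$ given to $N^2/2+C(N\log N+m)$ bits.
\end{theorem}

By the Borel--Cantelli lemma, Lebesgue-almost every $\vx$ satisfies $\norm{\vx_m-\vx}\le2^{-m}$ for all large $m$. So a linearly convergent algorithm exists for almost all signals. Without a time limit, far fewer bits are needed.

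\begin{theorem}\label{th:info}
Let $\vx$ be a Gaussian signal.
\begin{itemize}
\item[(i)] With probability at least $1-2^{-m}$, exhaustive search finds $\vx$ within $2^{-m}$ from $\vr$ and $x(0)$ given to $N+C(\log N+m)$ bits.
\item[(ii)] Let $\epsilon\in(0,1)$. Every estimator $\vv$ based on the exact $\vr$ and on $x(0),\ldots,x(k_0-1)$ given to $N^{1-\epsilon}$ bits satisfies $\E\corr(\vv,\vx)\to0$.
\end{itemize}
\end{theorem}

To describe the range between $N$ and $N^2$ bits, write $\lambda_1(\Lambda)$ for the length of a shortest nonzero vector of a lattice $\Lambda$, and consider the following worst-case problem.
\begin{itemize}
\item[] \textbf{Short Vector with gap $\Gamma$}: Given a basis of a full-rank lattice $\Lambda\subset\Z^d$, distinguish $\lambda_1(\Lambda)\le2d$ from $\lambda_1(\Lambda)>\Gamma(d)$.
\end{itemize}
This is a special case of $\mathrm{GapSVP}_\gamma$, $\gamma=\Gamma/(2d)$, in which one must distinguish $\lambda_1\le t$ from $\lambda_1>\gamma t$ for an arbitrary given $t$. Our main result is the following unconditional equivalence.

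\begin{theorem}\label{th:main}
Let $0\le a<1$ and let $\vx$ be a Gaussian signal. The following statements about randomized polynomial-time algorithms are equivalent.
\begin{itemize}
\item[(a)] For every $\epsilon>0$, some algorithm weakly recovers $\vx$ from $\vr$ given to polynomially many bits and $x(0),\ldots,x(k_0-1)$ given to $N^{1+a+\epsilon}$ bits.
\item[(b)] For every $\epsilon>0$, some algorithm finds $\vx$ within $2^{-N}$, with probability at least $1-2^{1-N}$ for large $N$, from $\vr$ and $x(0)$ given to $N^{1+a+\epsilon}$ bits.
\item[(c)] For every $\epsilon>0$, some algorithm solves Short Vector with gap $2^{d^{a+\epsilon}}$ on all lattices of large dimension $d$.
\end{itemize}
The same equivalence holds for quantum algorithms. For them, {\rm(c)} is also equivalent to solving $\mathrm{GapSVP}_\gamma$ with $\gamma=2^{d^{a+\epsilon}}$ for every $\epsilon>0$.
\end{theorem}

It is a standard assumption in cryptography that $\mathrm{GapSVP}_\gamma$ with $\gamma=2^{d^c}$ has no polynomial-time quantum algorithm for any $c<1$; see \cite{VV} for the known trade-offs. Under this assumption, the threshold for efficient recovery is $N^{2+o(1)}$ bits. With $N^{2-\epsilon}$ bits, $0<\epsilon<1$, a typical signal is determined to exponential accuracy, yet no polynomial-time method recovers it even weakly. For classical algorithms, the failure of (c) for all $a<1$ is both necessary and sufficient for this conclusion.

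The proof writes LWE samples into the low-order digits of the power sums of small groups of zeros. If the samples are uniform, the signal remains almost exactly Gaussian. If they are genuine, the known entries carry little information about whether each group has been reflected in the unit circle. These reflections are not independent: given $\vr$, they follow an Ising model. The main analytic step is to extract from this model groups which behave like fair coins, and which still randomize the Fourier phase at a random set of frequencies.

\begin{remark}
Theorem \ref{th:alg} also covers random perturbations $\vx_*+\sigma\bm g$ of a fixed signal, where $\bm g$ is Gaussian, $\norm{\vx_*}^2\le N$ and $0<\sigma\le1/2$. Their density is at most $\sigma^{-2N}e^{4N/3}$ times the Gaussian density, so it suffices to increase $m$ by $O(N\log(1/\sigma))$.
\end{remark}

\subsection{Organization}
Section 2 describes the zeros of a Gaussian signal and collects the facts we need about lattices. Section 3 proves the positive results. Section 4 proves the lower bound and the equivalence. Section 5 lists some open problems.

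\section{Preliminaries}

The letters $c,C$ denote positive constants which may change from line to line.

\subsection{The zeros of a Gaussian signal}
Put $n:=N-1$ and
\[
P(z):=\sum_{m=0}^nx(m)z^{n-m},\qquad P^*(z):=\sum_{m=0}^n\overline{x(m)}z^m,\qquad S:=PP^*.
\]
The coefficients of $S$ are the $r(m)$ and their conjugates. Almost surely $P$ has $n$ distinct nonzero zeros, none on the unit circle. We list them in uniformly random order and write
\[
\beta_j=e^{s_jy_j+i\theta_j},\qquad \alpha_j:=e^{-y_j+i\theta_j},\qquad y_j>0,\quad s_j\in\{\pm1\},\quad\theta_j\in[0,2\pi).
\]
The zeros of $S$ are the $\alpha_j$ and the $1/\overline{\alpha_j}$. Set $\ell:=\frac12\log|r(n)|$ and $\varphi:=\arg x(0)$. Since $|r(n)|=|x(0)|^2\prod_j|\beta_j|$, we have
\begin{equation}\label{eq:param}
P(z)=e^{\ell+i\varphi}\prod_{j=1}^n\frac{z-\beta_j}{|\beta_j|^{1/2}},\qquad\quad
\sum_{j=1}^ns_jy_j=\log\frac{|r(n)|}{|x(0)|^2}.
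\end{equation}
On the unit circle, changing $s_j$ from $+1$ to $-1$ multiplies $P(z)$ by the unimodular number
\begin{equation}\label{eq:zeta}
\zeta_j(z):=e^{-i\theta_j}\frac{\alpha_j-z}{1-\overline{\alpha_j}z},\qquad\text{and}\qquad
|\zeta_j(z)-1|=\frac{(1-|\alpha_j|)\,|z+e^{i\theta_j}|}{|z-\alpha_j|}.
\end{equation}
Thus knowing $\vr$ amounts to knowing $(\ell,y,\theta)$ up to order, and the task is to find the signs $s$. The next lemma rewrites the classical joint density of the zeros \cite{Ham}.

\begin{lemma}\label{le:density}
The density of $(\ell,\varphi,y,\theta,s)$ is proportional to
\[
f:=e^{-r(0)+2N\ell}\prod_{i<j}\big(\cosh(s_iy_i-s_jy_j)-\cos(\theta_i-\theta_j)\big).
\]
As a function of $s$, it is proportional to $\exp(-\sum_{i<j}J_{ij}s_is_j)$, where
\begin{equation}\label{eq:J}
0\le J_{ij}:=\frac12\log\frac{\cosh(y_i+y_j)-\cos(\theta_i-\theta_j)}{\cosh(y_i-y_j)-\cos(\theta_i-\theta_j)}
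\le\frac{\sinh y_i\,\sinh y_j}{\cosh(y_i-y_j)-\cos(\theta_i-\theta_j)}.
\end{equation}
Let $\varrho_j$ be the factor by which $f$ changes when $s_j$ is reversed. If $s_j=-1$, then
\begin{equation}\label{eq:ratio}
\varrho_j=\frac{|P^*(\alpha_j)|^2}{(1-|\alpha_j|^2)^2|P'(\alpha_j)|^2}.
\end{equation}
If $s_j=1$, the same holds with $P$ and $P^*$ exchanged.
\end{lemma}

\begin{proof}
The map $(x(0),\beta)\mapsto\vx$ has real Jacobian $|x(0)|^{2n}\prod_{i<j}|\beta_i-\beta_j|^2$. Logarithmic polar coordinates contribute $|x(0)|^2\prod_j|\beta_j|^2$, and replacing $\log|x(0)|$ by $\ell$ has Jacobian one. The formula for $f$ follows from $\norm\vx^2=r(0)$ and
\[
|\beta_i-\beta_j|^2=2|\beta_i||\beta_j|\big(\cosh(s_iy_i-s_jy_j)-\cos(\theta_i-\theta_j)\big).
\]
Each factor depends on $s$ only through $s_is_j$, which gives $J_{ij}$. The upper bound is $\log(1+t)\le t$. If $s_j=-1$, then $\varrho_j=\prod_{i\ne j}|1-\overline{\beta_i}\alpha_j|^2/|\alpha_j-\beta_i|^2$, which is \eqref{eq:ratio}. Exchanging $P$ and $P^*$ reverses all signs and preserves $f$.
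\end{proof}

For $H\ge N$, we call $(\ell,y,\theta)$, or the signal, \emph{$H$-regular} if
\[
r(0)\le H^2,\qquad|r(n)|\ge H^{-2},\qquad|S'(\alpha_j)|\ge H^{-48}\quad\text{for all }j.
\]

\begin{lemma}\label{le:regular}
There is an absolute constant $C$ such that the following hold for $H\ge N$.
\begin{itemize}
\item[(i)] A Gaussian signal is $H$-regular with probability at least $1-C/H$.
\item[(ii)] For an $H$-regular signal, $e^{y_j}\le H^4$, and the zeros of $S$ are at distance at least $H^{-C}$ from each other and from the unit circle.
\item[(iii)] If the coordinates $\ell,\varphi,y_j,\theta_j$ of an $H$-regular signal move by at most $\epsilon\le H^{-C}$, then $f$ and the values of $P$ on the unit circle change by a relative amount at most $H^C\epsilon$. This holds for every $s$.
\item[(iv)] For every nonzero $\bm c\in\Z^n$ and $\epsilon>0$,
\[
\Prob\Big(\vx\text{ is $H$-regular and }\Big|\sum_jc_js_jy_j\Big|\le\epsilon\Big)\le H^C\epsilon.
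\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Outside an event of probability $3/H$, we have $\norm\vx\le H$ and $|x(0)|,|x(n)|\ge1/H$. Then $P'$, $P''$ and $(P^*)'$ are bounded by $3H^4$ on $|z|\le1+1/N$.

Let $Q$ be $P'$ or $P^*$. We claim that for $|z|\le2$ and $t\le1$,
\begin{equation}\label{eq:small}
\Prob\big(|P(z)|\le t,\ |Q(z)|\le t\big)\le t^{5/2}\,\big|1-|z|\big|^{-1/2}.
\end{equation}
Given the other entries, $(P(z),P'(z))$ is an affine image of $(x(n),x(n-1))$ with determinant $1$. This gives the bound $t^4$ for $Q=P'$. Likewise, $(P(z),\overline{P^*(z)})$ is an affine image of $(x(n),x(0))$ with determinant $1-|z|^{2n}$, which gives the bound $t^4|1-|z||^{-2}$. Also $\Prob(|P(z)|\le t)\le t^2$. The geometric mean of the last two bounds, with weights $1/4$ and $3/4$, proves \eqref{eq:small}.

Put $\eta=H^{-24}$ and $t=4H^4\eta$. Suppose that the derivative bounds hold and that $P(\alpha)=0$, $|Q(\alpha)|\le\eta$ for some $|\alpha|\le1$. Then $|P|,|Q|\le t$ on a disc of radius $\eta$. By \eqref{eq:small}, the expected area of $\{|z|\le2:|P|,|Q|\le t\}$ is $O(t^{5/2})$. So this event has probability $O(t^{5/2}\eta^{-2})=O(H^{-2})$. The same applies to the zeros of $P^*$, which has the same law as $P$. Since $S'=P'P^*$ at a zero of $P$, and symmetrically for $P^*$, part (i) follows.

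(ii) The signal with all signs $-1$ has $|x(0)|^2=|r(n)|e^{\sum y_j}$, and this is at most $r(0)$. Hence $e^{y_j}\le H^4$. Since $|S''|\le H^{O(1)}$ on $|z|\le1+1/N$, Taylor's formula shows that $S$ has no second zero within $H^{-O(1)}$ of $\alpha_j$. Reflection in the circle increases distances between points of the disc, so the outer zeros are separated too. The separation of $\alpha_j$ from $1/\overline{\alpha_j}$ gives the distance to the circle.

(iii) By (ii), the logarithmic derivatives of the factors in \eqref{eq:param}, and of those in the product defining $f$, are $H^{O(1)}$ near the given point. Moreover $r(0)\le H^2$ is the mean of $|P|^2$ on the circle.

(iv) Suppose $c_1\ne0$. Translate the event in the coordinate $s_1y_1$ by the multiples of $3\epsilon$ in $[0,H^{-C'}]$, with $C'$ large. The translates are disjoint. By (ii) and (iii), each has at least half the probability of the event. There are at least $H^{-C'}/(3\epsilon)$ of them.
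\end{proof}

We also need zeros whose signs remain uncertain when all other signs are known. For an integer $A\ge1$, define the box
\[
\mathcal B_A(\omega,\tau):=\{(y,\theta):\ \tau/A\le y\le A\tau,\ |\theta-\omega|\le2\pi A\tau\},
\]
where angles are compared modulo $2\pi$.

\begin{lemma}\label{le:local}
For every $\epsilon>0$ there are integers $A,A'$ with the following property. Let $\tau=\tau(N)$ satisfy $\tau\to0$ and $N\tau\to\infty$. For large $N$ and each $\omega$, with probability at least $1-\epsilon$, the box $\mathcal B_A(\omega,\tau)$ contains some $(y_j,\theta_j)$, and $|\log\varrho_j|\le A'$ whenever $(y_j,\theta_j)\in\mathcal B_{3A}(\omega,\tau)$.
\end{lemma}

\begin{proof}
By rotation invariance we take $\omega=0$. For $\re\xi>0$, put
\[
F_N(\xi)=\sqrt\tau\,P(e^{-\tau\xi}),\qquad G_N(\xi)=\sqrt\tau\,P^*(e^{-\tau\xi}).
\]
Both have covariance $\tau\sum_{m<N}e^{-m\tau(\xi+\overline{\xi'})}$, which tends to $1/(\xi+\overline{\xi'})$ locally uniformly. Also $\E F_N(\xi)\overline{G_N(\xi')}=0$ and
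\[
|\E F_N(\xi)G_N(\xi')|\le N\tau\,e^{-n\tau\min(\re\xi,\re\xi')}\to0.
\]
Locally bounded second moments give tightness of analytic functions. Hence $(F_N,G_N)$ converges in law, locally uniformly, to a pair $(F,G)$ of independent copies of
\[
\frac{\sqrt2}{1+\xi}\sum_{m\ge0}g_m\Big(\frac{1-\xi}{1+\xi}\Big)^m,
\]
where the $g_m$ are independent standard complex Gaussians. Almost surely $\sum g_mz^m$ has infinitely many zeros in the unit disc, all simple \cite{PV}. By independence, $F$ and $G$ have no common zero.

The box $\mathcal B_A$ corresponds to $\Omega_A=\{1/A\le\re\xi\le A,\ |\operatorname{Im}\xi|\le2\pi A\}$. Choose $A$, and then $C$, so that the following has probability greater than $1-\epsilon$: the function $F$ has a zero in the interior of $\Omega_A$, and on $\Omega_{3A}$ the functions $|F|+|G|$, $|F|+|F'|$, $|G|+|G'|$ take values in $(1/C,C)$. By Hurwitz's theorem this event is open, so it has probability at least $1-\epsilon$ for $(F_N,G_N)$ when $N$ is large. At a zero $\xi\in\Omega_{3A}$ of $F_N$, formula \eqref{eq:ratio} reads
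\[
\varrho_j=(1+o(1))\frac{|G_N(\xi)|^2}{(2\re\xi)^2|F_N'(\xi)|^2},
\]
which is bounded above and below on the event. Zeros of $G_N$ are treated symmetrically.
\end{proof}

\subsection{Lattice problems and learning with errors}
An LWE sample with dimension $d$, modulus $q$ and noise rate $\rho$ is a pair $(\bm a,\langle\bm a,\bm z\rangle+e\bmod q)$. Here $\bm a\in\Z_q^d$ is uniform, the secret $\bm z\in\Z_q^d$ is uniform and common to all samples, and $e\in\R$ has density proportional to $\exp(-\pi e^2/(\rho q)^2)$. The search problem is to find $\bm z$. The decision problem is to distinguish samples from uniform pairs with inverse polynomial advantage. We use three reductions, which run in time polynomial in $d$, $\log q$ and the input length; see also \cite[Section 2]{BLPRS}.
\begin{itemize}
\item[(L1)] \cite[Theorem 3.1]{MP12} Let $q$ be a power of two, $1/q<\rho<\rho'<1$ and $\rho'/(\rho\log d)\to\infty$. Then search with rate $\rho$ reduces to decision with rate $\rho'$.
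\item[(L2)] \cite[Theorem 3.1]{Peikert} Let $\zeta\ge\gamma\ge d/(\rho\sqrt{\log d})$ and $(q/\zeta)\sqrt{d/\log d}\to\infty$. Restrict $\mathrm{GapSVP}_\gamma$ to bases whose Gram--Schmidt vectors have length at least $1$, with $\lambda_1\le\zeta$ and $1\le t\le\zeta/\gamma$. This problem reduces classically to search with rate $\rho$.
\item[(L3)] \cite{Regev} If $\rho q>2\sqrt d$, then $\mathrm{GapSVP}_\gamma$ with $\gamma=(d/\rho)(\log d)^{O(1)}$ reduces quantumly to search with rate $\rho$.
\end{itemize}

Call a tuple $\bm w_1,\ldots,\bm w_N\in\{0,\ldots,q-1\}^d$ \emph{compressible} if the sums $\sum_l\sigma_l\bm w_l\in\Z^d$ with $\sigma\in\{0,\pm1\}^N$ take at most $N^{21d}$ values.

\begin{lemma}\label{le:lwe}
Let $q=2^{\lceil d^c\rceil}$ with $c>0$ rational, and let $N=N(d)$ be efficiently computable with $d\le N\le\Poly(d)$. Let $p_1>p_2$ be constants. Suppose that, for large $d$, a polynomial-time algorithm accepts a uniform tuple with probability at least $p_1$, and accepts each compressible tuple with probability at most $p_2$. Then a polynomial-time algorithm of the same type, classical or quantum, solves Short Vector in dimension $d-1$ with gap $q$. Moreover, $\mathrm{GapSVP}_q$ in dimension $d$ has a polynomial-time quantum algorithm.
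\end{lemma}

\begin{proof}
Consider $N$ sets of $2d$ samples with rate $d^3/q$, having independent secrets and errors but the same vectors $\bm a$. After rounding to integers, they read
\[
\bm b_l=\bm A\bm z_l+\bm e_l,\qquad\bm b_l'=\bm A'\bm z_l+\bm e_l'\pmod q,
\]
with $\bm A,\bm A'\in\Z_q^{d\times d}$. The matrix $\bm A$ is invertible with probability above $1/4$; otherwise we reject. Put $\bm U=-\bm A'\bm A^{-1}$ and $\bm w_l=\bm b_l'+\bm U\bm b_l$, with entries reduced to $\{0,\ldots,q-1\}$, and run the algorithm on this tuple.

For uniform samples the tuple is uniform. For LWE samples, with probability $1-o(1)$, all errors are at most $d^4$ in absolute value. Then
\[
\bm w_l=\bm e_l'+\bm U\bm e_l-q\bm n_l
\]
over $\Z$, with $\|\bm n_l\|_\infty\le2d^5$. A signed sum of the $\bm w_l$ is determined by the corresponding sums of the $\bm e_l$, $\bm e_l'$ and $\bm n_l$. These take at most $(5Nd^5)^{3d}\le N^{21d}$ values, so the tuple is compressible. We thus have a constant advantage. Replacing the $N$ sets by uniform ones, one at a time, gives advantage $\Omega(1/N)$ for the decision problem. By (L1), we can solve the search problem with $\rho=4d^2/q$. Now (L3) gives the last assertion.

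Given $\Lambda\subset\Z^{d-1}$, apply (L2) to $\Lambda\oplus q\Z$ with $\zeta=q$, $\gamma=q/(4d)$ and $t=2d$. A triangular integer basis has Gram--Schmidt lengths at least $1$, and $\lambda_1(\Lambda\oplus q\Z)=\min(\lambda_1(\Lambda),q)$. Since $\gamma t=q/2$, this decides the given instance.
\end{proof}

\section{Proof of Theorem \ref{th:alg} and Theorem \ref{th:info}(i)}

We begin with a statement that holds for any lattice algorithm.

\begin{lemma}\label{le:oracle}
Let $\Gamma\ge2N$ be an integer and $m\ge1$. Suppose that $\vr$ and $x(0)$ are given to $b=\lceil N\log_2(5\Gamma)+C(\log N+m)\rceil$ bits. Outside a set of Gaussian measure at most $2^{-m}$, one can compute $\vx$ within $2^{-m}$ using $\Poly(N,b)$ bit operations and $N-1$ calls to Short Vector with gap $\Gamma$ in dimension $N$.
\end{lemma}

\begin{proof}
Take $H=CN2^m$, so that $\vx$ is $H$-regular outside a set of measure $2^{-m-1}$. Form $\widetilde S$ from the data in the way that $S$ is formed from $\vr$, taking the value of $r(0)$ to be real. The zeros of $\widetilde S$ are symmetric in the unit circle. By Rouch\'e's theorem and the bounds on $S'(\alpha_j)$ and $S''$, exactly one of them lies within $H^{O(1)}2^{-b}$ of each $\alpha_j$. These are therefore all its zeros in the disc. Zeros can be approximated in polynomial time \cite{Pan}.

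We thus obtain $\ell,\varphi,y,\theta$ and, by \eqref{eq:param}, the number $y_0:=\sum_{j\ge1}s_jy_j$, all with error at most $\epsilon/2$, where $\epsilon=H^{O(1)}2^{-b}$ is a power of two. Rounding gives integers $Y_i$ with $|Y_i-y_i/\epsilon|\le1$ for $0\le i\le n$. Choose an integer $Y>\Gamma(1+\sum_{i=0}^n|Y_i|)$. For $1\le j\le n$, define the full-rank lattice
\[
\Lambda_j:=\Big\{\Big(\bm c,\ \sum_{i=1}^nc_iY_i-c_jY_0+lY\Big):\ \bm c\in\Z^n,\ l\in\Z\Big\}\subset\Z^N.
\]

{\bf Case 1:} $s_j=1$. The choice $\bm c=s$, $l=0$ gives a last coordinate of size at most $N$. Hence $\lambda_1(\Lambda_j)\le2N$.

{\bf Case 2:} $s_j=-1$. A nonzero vector of length at most $\Gamma$ must have $l=0$ and $\bm c\ne0$. It satisfies
\[
\Big|\sum_{i=1}^n(c_is_i-c_j)s_iy_i\Big|=\Big|\sum_{i=1}^nc_iy_i-c_jy_0\Big|\le2N\Gamma\epsilon.
\]
The integers $c_is_i-c_j$ are at most $2\Gamma$ in size. They are not all zero, since otherwise $i=j$ gives $c_j=0$, and then $\bm c=0$. By Lemma \ref{le:regular}(iv), the regular signals admitting any such relation have measure at most
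\[
(5\Gamma)^n\cdot H^{O(1)}\cdot2N\Gamma\epsilon\le(5\Gamma)^NH^{O(1)}2^{-b}\le2^{-m-1}.
\]
For all other regular signals, $\lambda_1(\Lambda_j)>\Gamma$.

The calls on $\Lambda_1,\ldots,\Lambda_n$ therefore reveal $s$. Expanding \eqref{eq:param} gives $\vx$ with error $H^{O(1)}\epsilon\le2^{-m}$, by Lemma \ref{le:regular}(iii) and Parseval's identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:alg}]
The LLL algorithm finds a nonzero vector of length at most $2^{(N-1)/2}\lambda_1$ in polynomial time \cite{LLL}. So it solves Short Vector with gap $2N2^{\lceil N/2\rceil}$, and Lemma \ref{le:oracle} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:info}(i)]
Compute the $Y_i$ as above, and search for signs $s'$ with $|\sum_js_j'Y_j-Y_0|\le N$. The true signs qualify. Any other solution gives $|\sum_{j\in I}s_jy_j|\le N\epsilon$ for the nonempty set $I=\{j:s_j'\ne s_j\}$. By Lemma \ref{le:regular}(iv), the regular signals admitting such a set have measure at most $2^nH^{O(1)}2^{-b}\le2^{-m-1}$.
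\end{proof}

\section{Proof of Theorem \ref{th:main} and Theorem \ref{th:info}(ii)}

\subsection{Hiding the Fourier phase}
Fix a rational $\delta\in(0,1)$ and put $T=2\delta^{-3}$. Take $A,A'$ from Lemma \ref{le:local} with $\epsilon=\delta/T$, and a rational $0<\eta\le1/(1+e^{A'+1})$. Let $K$ be an integer depending only on $\delta$, to be fixed in the proof of Lemma \ref{le:hide}. For a rational $0<\kappa<1/(2K+6)$, set
\[
k=\lceil N^\kappa\rceil,\qquad p=k^2,\qquad M=\lfloor N/k^{2K+1}\rfloor,\qquad\tau_l=k^{2l}/N\quad(1\le l\le K).
\]
Then $\tau_KM\le1/k$, $M/k\sim N^{1-(2K+2)\kappa}$ and $k^3=o(M/k)$. Implied constants in this section may depend on $\delta$ and $\kappa$, and $N$ is large.

Given a Gaussian signal, we form groups of zeros as follows.
\begin{enumerate}
\item Divide the $(y,\theta)$-space into cells with sides $2^{-p}$ in each $y_j$ and $2\pi2^{-p}$ in each $\theta_j$. Let $\mathcal Q$ be the cell of the signal. A superscript $\circ$ denotes evaluation at its center. Call $\mathcal Q$ \emph{regular} if, for the given $\ell$, it contains an $N$-regular point. This has probability $1-o(1)$. If it fails, we form no groups.
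\item Let the \emph{grid} $\mathcal Z$ be the set of $M$-th roots of unity, multiplied by an independent uniform $(MN)$-th root of unity.
\item For each $z\in\mathcal Z$ and each \emph{level} $l\le K$, \emph{select} the least $j$, if any, with $(y_j^\circ,\theta_j^\circ)\in\mathcal B_{2A}(\arg z,\tau_l)$. These boxes are disjoint. Let $\mathcal S$ be the set of selected indices.
\item For $j\in\mathcal S$, put
\[
h_j=\sum_{i\notin\mathcal S}J_{ij}^\circ s_i,\qquad\pi_j(\pm1)=\frac{e^{\mp h_j}}{2\cosh h_j}.
\]
Call $j$ \emph{good} if both values of $\pi_j$ are at least $\eta$. Using independent coins, \emph{mark} each good $j$ with probability $\eta/\pi_j(s_j)$.
\item Within each level, split the marked indices, in increasing order, into \emph{groups} of size $k$, leaving fewer than $k$ ungrouped. For a group $G$, put $\sigma_G=s_{\min G}$ and $t_j=\sigma_Gs_j$ for $j\in G$.
\end{enumerate}
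The \emph{view} consists of $\ell,\varphi,y,\theta$, the grid, the marks, the signs $s_j$ of all ungrouped indices, and the relative signs $t_j$ of the grouped ones. The view and $\sigma=(\sigma_G)$ together determine $\vx$.

We test an estimate $\vv\ne0$ on the grid only. Put $V(z)=\norm\vv^{-1}\sum_mv(m)z^{n-m}$, let $\chi(w)=w\min(1,T/|w|)$ with $\chi(0)=0$, and define
\[
Z(\vv,\vx):=\Big|\frac1M\sum_{z\in\mathcal Z}\chi\Big(\overline{V(z)}\,\frac{P(z)}{\sqrt N}\Big)\Big|\in[0,T].
\]

\begin{lemma}\label{le:hide}
For a suitable $K=K(\delta)$, the following hold.
\begin{itemize}
\item[(i)] If $(\vv,\vx)$ is independent of the grid, then $\E Z(\vv,\vx)\ge\E\corr(\vv,\vx)-\delta-o(1)$.
\item[(ii)] Let $\mathcal L$ be a list of nonzero vectors, determined by the view and by independent randomness. If its size is bounded by a fixed sequence $\exp(o(M/k))$, then
\[
\E\max_{\vv\in\mathcal L}Z(\vv,\vx)\le4\delta+o(1).
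\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $F=P/\sqrt N$, and let $\operatorname{av}$ denote the mean over all $(MN)$-th roots of unity. Averaging over the grid gives $\E Z\ge\E|\operatorname{av}\chi(\overline VF)|$. By Parseval's identity, $\operatorname{av}|V|^2=1$ and $|\operatorname{av}\overline VF|=\corr(\vv,\vx)\norm\vx/\sqrt N$. By H\"older's inequality,
\[
\operatorname{av}|\overline VF-\chi(\overline VF)|\le T^{-1/3}\operatorname{av}|VF|^{4/3}\le T^{-1/3}(\operatorname{av}|F|^4)^{1/3}.
\]
Since $\E|F(z)|^4=2$, the right side has expectation at most $\delta$. Finally, $\norm\vx/\sqrt N\to1$ in $L^1$.

(ii) Irregular cells contribute $o(1)$, so we restrict to regular ones.

{\bf Step 1: comparison with fair coins.} By \eqref{eq:J}, two indices selected at the same grid point have $J_{ij}^\circ=O(k^{-2})$, because their values of $y$ differ by a factor $\Omega(k^2)$. Indices selected at grid points $u$ steps apart have $J_{ij}^\circ=O((\tau_KM/u)^2)=O((ku)^{-2})$. Hence
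\begin{equation}\label{eq:weak}
\sum_{i\in\mathcal S\setminus\{j\}}J_{ij}^\circ=O(k^{-2})\quad(j\in\mathcal S),\qquad\quad
W:=\sum_{\substack{i,j\in\mathcal S\\ i<j}}J_{ij}^\circ=O(M/k^2).
\end{equation}
Condition on $\ell,\varphi,\mathcal Q$ and the grid; this fixes $\mathcal S$. By Lemmas \ref{le:density} and \ref{le:regular}(iii), up to a factor $1+o(1)$ in the density, $(y,\theta)$ is uniform on $\mathcal Q$ and $s$ is independent of it with law proportional to $\exp(-\sum J_{ij}^\circ s_is_j)$.

Define a reference law $\nu$ from this product law by one change: given the signs outside $\mathcal S$, draw those in $\mathcal S$ independently from the $\pi_j$. Marks and groups are produced as before. The true law is at most $2e^{2W}\nu$. Under $\nu$, a good index is marked and has sign $+1$ with probability $\eta$, and is marked and has sign $-1$ with the same probability. So the signs of the marked indices are independent and uniform given everything else. In particular, under $\nu$ and given the view, the $\sigma_G$ are independent uniform signs.

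{\bf Step 2: concentration.} For $z\in\mathcal Z$, let $I_z$ be the set of grouped indices selected at $z$. By \eqref{eq:zeta},
\[
F(z)=F_0(z)\prod_{j\text{ grouped}}\zeta_j(z)^{(1-s_j)/2},
\]
where $F_0$ is determined by the view. An index selected $u$ steps away from $z$ has $|\zeta_j(z)-1|=O(1/(ku))$. So the factors with $j\notin I_z$ have product $1+O(k^{-1}\log N)$. Since $\chi$ commutes with rotations, $Z(\vv,\vx)=|X_\vv|+o(1)$ uniformly in $\vv$, where
\[
X_\vv:=\frac1M\sum_{z\in\mathcal Z}\chi\big(\overline{V(z)}F_0(z)\big)\prod_{j\in I_z}\zeta_j(z)^{(1-s_j)/2}.
\]
If $j\in I_z$, then $(y_j,\theta_j)\in\mathcal B_{3A}(\arg z,\tau_l)$ for some $l$. By \eqref{eq:zeta}, $|\zeta_j(z)-1|$ is bounded below in terms of $A$. Thus $|1+\zeta_j(z)|/2\le1-c$ with $c=c(A)\in(0,1)$. The indices in $I_z$ have different levels, and so lie in different groups. Therefore, for every fixed $\vv$,
\[
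\big|\E_\nu[X_\vv\mid\text{view}]\big|\le\Xi:=\frac TM\sum_{z\in\mathcal Z}(1-c)^{|I_z|}.
\]
There are at most $KM/k$ groups, and reversing one $\sigma_G$ changes $X_\vv$ by at most $2kT/M$. The bounded differences inequality, applied to the real and imaginary parts, gives
\[
\nu\big(|X_\vv|>\Xi+\delta\mid\text{view}\big)\le4\exp\Big(-\frac{\delta^2M}{8KT^2k}\Big).
\]
Take a union bound over $\mathcal L$, and multiply by $2e^{2W}=\exp(o(M/k))$. Under the true law, we get $\max_{\vv\in\mathcal L}|X_\vv|\le\Xi+\delta$ with probability $1-o(1)$.

{\bf Step 3: the size of $\Xi$.} We work under the true law. Fix the grid, a point $z$ of it, and a level $l$. Suppose that the cell is regular and that the event of Lemma \ref{le:local} holds for $(\arg z,\tau_l)$. Then an index $j$ is selected there, and $|\log\varrho_j|\le A'$. By Lemma \ref{le:regular}(iii) and \eqref{eq:weak}, $\log\varrho_j=2s_jh_j+o(1)$. Hence $j$ is good.

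By Markov's inequality, at least $K/2$ good indices are selected at $z$, except with probability $2\delta/T+o(1)$. Given the signal, each is marked independently with probability at least $\eta$. Fewer than $Kk=o(M)$ marked indices are left ungrouped. Consequently,
\[
\E\,\Xi\le2\delta+T(1-c\eta)^{K/2}+o(1).
\]
Choosing $K$ with $T(1-c\eta)^{K/2}\le\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:info}(ii)]
Given $\delta$, take $\kappa$ so small that $(2K+2)\kappa<\epsilon$. With probability $1-o(1)$ we have $\norm\vx\le N$. On this event the rounded entries have at most $\exp(N^{1-\epsilon+o(1)})=\exp(o(M/k))$ possible values. The view determines $\vr$, so the corresponding estimates form a list as in Lemma \ref{le:hide}(ii). The two parts of that lemma give $\E\corr(\vv,\vx)\le5\delta+o(1)$, and $\delta$ is arbitrary.
\end{proof}

\subsection{Writing digits into the zeros}
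Put $D=2k-1$ and
\[
\Phi(y,\theta):=\big(y,\ \sinh(y)e^{i\theta},\ \ldots,\ \sinh((k-1)y)e^{i(k-1)\theta}\big)\in\R\times\C^{k-1}=\R^D.
\]
For small $|\xi|$, formula \eqref{eq:param} gives
\begin{equation}\label{eq:newton}
\sum_{m=0}^nx(m)\xi^m=\exp\Big(\ell+i\varphi-\frac12\sum_js_jy_j-\sum_{m\ge1}\frac{\xi^m}m\sum_j\big(\cosh(my_j)+s_j\sinh(my_j)\big)e^{im\theta_j}\Big).
\end{equation}
So the first $k$ entries depend on $s$ only through $\sum_js_j\Phi(y_j,\theta_j)$. One zero has only two real parameters, so its weight $\Phi(y_j,\theta_j)$ cannot be prescribed. The total weight of a group can be, and this is the reason for forming groups.

\begin{lemma}\label{le:embed}
Let $B\ge1$ be an integer. Given $\bm u_G\in\{0,\ldots,2^B-1\}^D$ for each group $G$, one can define a signal $\widetilde\vx$ with the following properties. The construction fails with probability $o(1)$, on an event determined by the view.
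\begin{itemize}
\item[(i)] The signal $\widetilde\vx$ has the same $\ell,\varphi,s$ and the same cell as $\vx$. Its autocorrelation is determined by the view and the $\bm u_G$.
\item[(ii)] If the $\bm u_G$ are drawn independently and uniformly, then $(\widetilde\vx,\mathcal Z)$ is within $o(1)$ of $(\vx,\mathcal Z)$ in total variation.
\item[(iii)] Fix the view and the $\bm u_G$, and let $\sigma$ vary. The first $k$ entries of $\widetilde\vx$, given to $B$ bits, take at most $e^{O(k^3)}$ times as many values as $\sum_G\sigma_G\bm u_G$.
\end{itemize}
\end{lemma}

\begin{proof}
We declare failure if the cell is irregular. For a group $G$, let $\bm y=(y_j,\theta_j)_{j\in G}$. It ranges over a box $\mathcal Q_G\subset\R^{2k}$. Put
\[
\Phi_G(\bm y):=\sum_{j\in G}t_j\Phi(y_j,\theta_j).
\]
By Lemma \ref{le:regular}(ii), $\Phi_G$ and its first two derivatives are $N^{O(k)}$ on $\mathcal Q_G$.

We claim that all $D$ singular values of $d\Phi_G$ are at least $N^{-O(k)}$. A real linear functional of $\Phi(y,\theta)$, with coefficients $\bm c\in\R\times\C^{k-1}$, can be written as
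\[
c_0y+\sum_{m=1}^{k-1}\sinh(my)\re(c_me^{im\theta})
=\re\Big(c_0w+\frac12\sum_{m=1}^{k-1}(c_me^{mw}-\overline{c_m}e^{-mw})\Big),\quad w=y+i\theta.
\]
Its gradient has length $|L(e^w)|$, where $L(\xi)=c_0+\frac12\sum_mm(c_m\xi^m+\overline{c_m}\xi^{-m})$. Since $L(1/\overline\xi)=\overline{L(\xi)}$, the gradient of the same functional of $\Phi_G$ bounds $|L|$ at all $2k$ points $e^{\pm y_j+i\theta_j}$, $j\in G$. These points have size $N^{O(1)}$ and mutual distances at least $N^{-O(1)}$. The polynomial $\xi^{k-1}L(\xi)$ has degree at most $2k-2$. By Lagrange interpolation, $\norm{\bm c}$ is at most $N^{O(k)}$ times the length of that gradient. This proves the claim.

From the center of $\mathcal Q_G$ and the $t_j$, compute a rational vector $\bm n$ within $1/2$ of a unit vector in $\ker d\Phi_G^\circ$. Set $\Psi(\bm y)=(\Phi_G(\bm y),\langle\bm n,\bm y\rangle)\in\R^{2k}$. Then $\|(d\Psi^\circ)^{-1}\|\le N^{O(k)}$. Since $k\log N=o(p)$,
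\begin{equation}\label{eq:affine}
\|(d\Psi^\circ)^{-1}d\Psi-I\|\le2^{-p/2}\quad\text{on }\mathcal Q_G.
\end{equation}
Thus $\Psi$ is injective, and its Jacobian is constant up to a factor $1+O(k2^{-p/2})$.

Declare failure if $\bm y$ is within $2^{-3p/2}$ of the boundary of $\mathcal Q_G$. Otherwise, let $\bm\psi$ be any point of the dyadic cube of side $2^{-2p}$ that contains $\Psi(\bm y)$. By \eqref{eq:affine},
\begin{equation}\label{eq:iter}
\bm y'\mapsto\bm y'-(d\Psi^\circ)^{-1}(\Psi(\bm y')-\bm\psi)
\end{equation}
is a contraction of the ball of radius $2^{-3p/2}$ about $\bm y$ into itself. So the whole cube lies in $\Psi(\mathcal Q_G)$. We choose $\bm\psi$ by overwriting the binary digits in places $2p+1,\ldots,2p+B$ of the first $D$ coordinates of $\Psi(\bm y)$ with $\bm u_G$. Put $\widetilde{\bm y}=\Psi^{-1}(\bm\psi)$. Then
\begin{equation}\label{eq:digits}
\Phi_G(\widetilde{\bm y})\in2^{-2p}\bm m_G+2^{-2p-B}\big(\bm u_G+[0,1)^D\big),\qquad\bm m_G:=\lfloor2^{2p}\Phi_G(\bm y)\rfloor.
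\end{equation}
Doing this for every group, and keeping all other coordinates, defines $\widetilde\vx$. The new values of $(y,\theta)$ do not depend on $\sigma$, which proves (i).

For (ii), condition on $\ell,\varphi,\mathcal Q,s$, the grid and the marks. The marks use $(y,\theta)$ only through $\mathcal Q$. So $(y,\theta)$ is still within $o(1)$ of uniform on $\mathcal Q$, and we may take it to be uniform. The groups are then independent. For one group, let $U$ be the union of the dyadic cubes of side $2^{-2p}$ contained in $\Psi(\mathcal Q_G)$. Failure has probability $O(k2^{-p/2})$, and by \eqref{eq:affine} the law of $\Psi(\bm y)$ is within $O(k2^{-p/2})$ of the uniform law on $U$. Overwriting digits with uniform ones preserves the latter law. Summing these errors over at most $N$ groups gives $o(1)$.

For (iii), the sum $\sum_G\sigma_G\bm m_G$ has $D$ integer coordinates of size $2^{O(p)}$, so it takes $e^{O(k^3)}$ values. Suppose that two choices of $\sigma$ give the same $\sum\sigma_G\bm m_G$ and the same $\sum\sigma_G\bm u_G$. By \eqref{eq:digits}, their values of $\sum_js_j\Phi(\widetilde y_j,\widetilde\theta_j)$ differ by at most $2N2^{-2p-B}$ in each coordinate. Apply Cauchy's estimate on $|\xi|=N^{-7}$ to \eqref{eq:newton}, omitting the terms $m\ge k$ in the exponent. It shows that the first $k$ entries differ by at most $N^{O(k)}2^{-2p-B}<2^{-B}$. So the two sums leave at most $9^k$ possible roundings.
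\end{proof}

\subsection{The equivalence}
We can now prove the main result.

\begin{proof}[Proof of Theorem \ref{th:main}]
Clearly (b) implies (a). If (c) holds, reduce the error probability of the lattice algorithm to $2^{-2N}$ by repetition. Lemma \ref{le:oracle}, with $m=N$ and $\log_2\Gamma=O(N^{a+\epsilon/2})$, then gives (b).

Assume (a). Fix $\epsilon>0$ and the corresponding algorithm $\mathcal A$, and choose $\delta$ so that its expected correlation is at least $7\delta$ for large $N$. This fixes $T$ and $K$. Choose a rational $c\in(a+\epsilon,a+2\epsilon)$. Given a large $d$, set
\[
N=\big\lceil d^{1/(1-(2K+3)\kappa)}\big\rceil,\qquad q=2^{\lceil d^c\rceil},\qquad B=\lfloor d/D\rfloor\log_2q.
\]
We take $\kappa$ so small that $B\ge N^{1+a+\epsilon}$ for large $d$. We also have $k\ge k_0$ and
\begin{equation}\label{eq:budget}
k^3+d\log N=o(M/k).
\end{equation}
For $\bm w\in\{0,\ldots,q-1\}^d$, form $D$ disjoint blocks of $\lfloor d/D\rfloor$ coordinates, and read each block as an integer in base $q$. The result is $\Pi\bm w\in\{0,\ldots,2^B-1\}^D$. The map $\Pi$ is linear over $\Z$, and it sends uniform vectors to uniform vectors. We show that Algorithm \ref{alg} satisfies the hypothesis of Lemma \ref{le:lwe}, first assuming exact real arithmetic.

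\begin{algorithm}[ht]
\SetKwInOut{Input}{Input}
\caption{Recognizing uniform tuples with a phase retrieval algorithm $\mathcal A$}\label{alg}
\Input{$\bm w_1,\ldots,\bm w_N\in\{0,\ldots,q-1\}^d$}
Sample a Gaussian signal $\vx$, the grid and the marks, and form the groups\;
Give the $l$-th group the vector $\Pi\bm w_l$, and build $\widetilde\vx$ by Lemma \ref{le:embed}; reject on failure\;
Run $\mathcal A$ on the rounded autocorrelation and first $k_0$ entries of $\widetilde\vx$, obtaining $\vv$\;
Accept with probability $Z(\vv,\widetilde\vx)/T$\;
\end{algorithm}

{\bf Case 1:} the tuple is uniform. By Lemma \ref{le:embed}(ii), up to $o(1)$ in total variation, $\widetilde\vx$ is a Gaussian signal independent of the grid. By Lemma \ref{le:hide}(i), the acceptance probability is at least $6\delta/T-o(1)$.

{\bf Case 2:} the tuple is fixed and compressible. Then $\sum_G\sigma_G\bm u_G$ takes at most $N^{21d}$ values. By Lemma \ref{le:embed}(i), (iii) and \eqref{eq:budget}, the input of $\mathcal A$ belongs to a set of $\exp(o(M/k))$ strings determined by the view. For the analysis, draw in advance an independent output of $\mathcal A$ for every string. This is legitimate for both classical and quantum $\mathcal A$. Then $\vv$ belongs to a list as in Lemma \ref{le:hide}(ii). By Lemma \ref{le:regular}(iii), the polynomials of $\widetilde\vx$ and $\vx$ have ratio $1+o(1)$ on the circle, so $Z(\vv,\widetilde\vx)=Z(\vv,\vx)+o(1)$. The acceptance probability is therefore at most $4\delta/T+o(1)$, uniformly over compressible tuples.

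It remains to remove the real arithmetic. The numbers in the algorithm are obtained from $\vx$ and uniform coins by root finding, elementary functions and the iteration \eqref{eq:iter}. On regular cells these operations amplify errors by at most $2^{\Poly(N)}$. We can thus compute them to any polynomial number of bits, with error bounds, in polynomial time. We reject if a comparison or a rounding is left undecided, or if a polynomial time limit is exceeded. There is no need to test regularity, since it fails with probability $o(1)$ for every input tuple.

On regular cells, these rejections can only lower the acceptance probability, so Case 2 is unaffected. In Case 1 they have probability $o(1)$ once the polynomial precision is large enough. Indeed, selection compares rational numbers and is exact. The coins are uniform, and $(y,\theta)$ and $\Psi(\bm y)$ are nearly uniform in their cells and cubes. Finally, $\widetilde\vx$ is nearly Gaussian, and the data of a Gaussian signal are unlikely to lie near a rounding boundary: $r(0)$ has a gamma distribution, and for $m\ge1$ the variable $r(m)$ is complex Gaussian with variance $|x(m)|^2$ given $x(1),\ldots,x(n)$.

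Lemma \ref{le:lwe} now solves Short Vector with gap $2^{d^{a+2\epsilon}}$ in every large dimension $d$. As $\epsilon$ is arbitrary, (c) follows. The same lemma gives a quantum algorithm for $\mathrm{GapSVP}_\gamma$ with $\gamma=2^{d^{a+2\epsilon}}$. Conversely, an algorithm for $\mathrm{GapSVP}_\gamma$ solves Short Vector with gap $2d\gamma$. This proves the last assertion.
\end{proof}

\section{Discussions}
For Gaussian signals, the gap between uniqueness and algorithms is a gap in precision. About $N$ bits determine the signal and about $N^2$ bits make it easy to find. Lowering the exponent $2$ is equivalent to improving on lattice reduction by a power of $d$ in the exponent of the gap. In the range between, block reduction \cite{Schnorr} and Lemma \ref{le:oracle} recover the signal from $N^{1+a}$ bits, $0<a<1$, in time $\exp(N^{1-a+o(1)})$.

Several questions remain open. First, we allow $N^{o(1)}$ known entries, and we do not know the computational threshold when their number is a fixed power of $N$. Second, both directions of the proof use the fact that the leading entries depend on the signs through linear forms. An entry in the middle of the signal has no such description, and our algorithm does not apply to it. Finally, the hardness proof uses the explicit density of the zeros. It would be interesting to extend it to real signals and to other distributions of the entries.

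\end{document}
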